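# The Horizon Dependence of Confounded Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Off-policy evaluation* estimates the value of one policy from trajectories logged by another. If the logging agent acted on information that the log omits, no amount of data recovers this value exactly. The standard sensitivity model allows a fresh hidden variable to change the odds of each logged action by a factor of at most $1+\epsilon$.

We study the following question: "*Given unlimited data, how accurately can a policy be evaluated over $H$ steps in this model?*" The known bounds on the worst-case error are $\Omega(\epsilon H)$ and $O(\epsilon H^2)$.

We close this gap with an exact formula for the minimax error, valid for every $H$ and $\epsilon$. Until it reaches the trivial level $H$, the error has order $\epsilon H^{3/2}$. We also determine the effect of having only $S\le\sqrt H$ states. For stationary processes the order is $\epsilon SH$. For time-varying processes it is $\epsilon S^{1/3}H^{4/3}$, up to a constant factor when $S\ge H^{\Omega(1)}$ and up to a factor $H^{o(1)}$ when $S=\omega(\log H)$. The estimator that ignores confounding attains all of these rates, and the same rates govern offline policy learning.

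## 1 Introduction

This paper aims to measure how a small amount of hidden confounding accumulates over a long sequence of decisions. In offline reinforcement learning, we observe the states and actions of a logging agent and wish to predict the reward of a different policy. The agent may have seen more than was recorded. A physician, for example, may react to a symptom that never enters the patient's chart. If that symptom also affects the outcome, the logs misrepresent the effect of the treatment.

Sensitivity analysis limits the influence of such a hidden variable $u$ on the logging policy $b$. In the marginal sensitivity model of Tan [18], for every state $s$ and action $a$,

$$
\frac1\Gamma\;\le\;\frac{b(a\mid s,u)}{1-b(a\mid s,u)}\Big/\frac{b(a\mid s)}{1-b(a\mid s)}\;\le\;\Gamma,\qquad \Gamma=1+\epsilon. \tag{1}
$$

Over $H$ decisions these factors multiply. Namkoong et al. [14] showed that slight confounding at every decision can cause severe bias, and therefore concentrated on a single confounded decision. Another line of work allows every decision to be confounded but assumes that $u$ is *memoryless*, that is, drawn afresh at each step [1, 5, 6, 10, 11]. These works give methods for computing and estimating bounds on the value.

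How far apart must such bounds be? For memoryless confounders and rewards in $[0,1]$, Kausik et al. [11] proved that an error of $\Omega(\epsilon H)$ is unavoidable and that several estimators have error $O(\epsilon H^2)$. This leaves open whether evaluation to within a small fraction of $H$ tolerates constant $\epsilon$, requires $\epsilon$ of order $1/H$, or lies in between. To our knowledge the gap has not been narrowed since. We close it here.

### 1.1 The Evaluation Problem

An *instance* has finite sets of states, actions and confounders, a horizon $H$, and an initial state $s_1$. Step $h\in\{1,\dots,H\}$ proceeds from state $s$ as follows. A confounder $u\sim\nu_h(\cdot\mid s)$ is drawn, independently of the past given $s$. The logging agent takes an action $a\sim b_h(\cdot\mid s,u)$ and receives a known reward $r_h(s,a)\in[0,1]$. The next state is drawn from $P_h(\cdot\mid s,u,a)$. The log contains only the states and actions.

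We assume that every $b_h(a\mid s,u)$ lies in $(0,1)$ and satisfies (1), where $b_h(a\mid s)=\sum_u\nu_h(u\mid s)b_h(a\mid s,u)$. The instance also specifies a known *target policy* $\pi_h(a\mid s)$, whose expected total reward $J$ is to be estimated. For a fixed overlap parameter $p\in(0,1)$, we require $b_h(a\mid s)\ge p$ whenever $\pi_h(a\mid s)>0$. An instance is *stationary* if none of $\nu,b,r,P,\pi$ depends on $h$.

We call two instances *twins* if they have the same states, actions, rewards and target policy, and their logs have the same distribution. Define

$$
\mathsf{Err}(H,S)=\tfrac12\sup|J-J'|,
$$

where the supremum is over twins with horizon $H$ and at most $S$ states. This is the minimax error with unlimited data. No estimator does better on both members of a pair of twins, and the midpoint of the values consistent with the log distribution does this well. We write $\mathsf{Err}(H)$ when the number of states is unrestricted, and $\mathsf{Err}_{\rm st}(H,S)$ when both twins must be stationary.

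For an example, let the state be a running tally that moves up or down after each treatment, and let the reward be 1 while the tally is positive. Suppose that the two directions are equally frequent in the logs. Confounding can hide a drift of order $\epsilon$ in either direction. After $t$ steps the drift is $\epsilon t$ and the fluctuations have size $\sqrt t$, so the expected reward is uncertain by about $\epsilon\sqrt t$. The sum over all steps has order $\epsilon H^{3/2}$.

### 1.2 Our Results and Techniques

In statements about orders of magnitude we take $\epsilon\le1$, $p\le1/2$, $S\ge3$ and $H\ge8$.

**Step 1: From $H^2$ to $H^{3/2}$.** The quadratic bound treats confounding as an additive error of $\epsilon$ in each transition. For additive errors it is tight [12]. Condition (1), however, bounds the *relative* error of every transition probability. We use this to show that any pair of twins can be simulated by one randomized machine that reads independent symbols from $\{-1,0,1\}$. The symbols have one fixed law for the first twin and the mirror-image law for the second. The reduction follows the pattern of the optimal composition theorem for differential privacy [9]. The best way to tell the two laws apart is to add up the symbols, so the tally is exactly the worst case.

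**Theorem 2.4** (informal). *$\mathsf{Err}(H)$ is half the sum of the expected signs of an explicit random walk at times $0,\dots,H-1$. Its order is $\min\{H,\epsilon H^{3/2}\}$.*

**Step 2: Lower bounds with few states.** A tally needs about $\sqrt H$ states. Cutting it off at $S$ states gives an error of order $\epsilon SH$. A time-varying process can do much more, because it can nest one tally inside another. Ordinarily this would multiply their numbers of states. We instead give each position of the outer tally its own time slot. While the inner tally runs, the clock determines the outer position, so the numbers of states only add.

This step is related to the *coin problem*, in which a branching program must detect the bias of a coin [4]. Braverman, Garg and Zamir [3] showed that, with $n$ tosses of bias $n^{-c}$, logarithmic width suffices for $c<1/3$ and polynomial width is necessary for $c>1/3$. The idea of recursive amplification without a stack comes from their work. Their characterization fixes the logarithm of the width up to a constant factor, whereas we need the width itself up to a constant factor.

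**Theorem 3.5 and Corollary 3.6** (informal). *For $H^{\Omega(1)}\le S\le\sqrt H$, every estimator has worst-case error $\Omega(\min\{H,\epsilon S^{1/3}H^{4/3}\})$.*

**Step 3: From a square root to a cube root.** The bias is controlled by the expected total movement of a bounded martingale. Suppose that a state has probability $m$ at some time, and that the martingale moves from there by $d$ on average. We need to bound $\sum md$ over all states and times.

The potential $x-x^2$ gives $\sum md^2\le1/4$. This variance bound is classical [13], and Blum, Dan and Seddighin [2] used the same potential to control relative perturbations of simulated annealing. It does not depend on the number of states. We combine it with a second potential, the expected distance between two independent runs, which gives $\sum m^2d\le1/2$. Paterson et al. [16] used this pair of quantities to bound the overhang of a stack of blocks. Since $(md)^3=(md^2)(m^2d)$, Hölder's inequality yields a cube root.

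For stationary processes we use one potential per state and obtain a factor of $S$. Such a factor is known for stationary distributions and discounted values [15, 17]. Our argument applies to a finite horizon and allows the perturbation to vary with time.

**Theorems 4.2 and 4.4** (informal). *Ignoring confounding causes an error of $O(\epsilon\min\{H^{3/2},S^{1/3}H^{4/3}\})$, and of $O(\epsilon SH)$ on stationary instances.*

Table 1 collects the results. Section 5 transfers them to policy learning.

| Instances | Factor $A$ | Tightness |
|---|---|---|
| Any number of states | $\sqrt H$ | exact formula |
| Stationary | $\min\{S,\sqrt H\}$ | constant factor |
| Time-varying, $S\ge H^\gamma$ for fixed $\gamma>0$ | $\min\{(SH)^{1/3},\sqrt H\}$ | factor depending on $\gamma$ |
| Time-varying, $S=\omega(\log H)$ | $\min\{(SH)^{1/3},\sqrt H\}$ | factor $H^{o(1)}$ |
| Time-varying, $S=o(\log H/\log\log H)$ | $1$ | factor $H^{o(1)}$ |

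*Table 1: The minimax error has order $H\min\{1,\epsilon A\}$. The bounds of [11] place $A$ between $1$ and $H$.*

The last row relies on a theorem of [7]. All other proofs are self-contained. We do not determine the exponent of $H$ for time-varying instances when $S$ lies between the orders $\log H/\log\log H$ and $\log H$.

## 2 The Exact Minimax Error

We associate two Markov chains with an instance. The *true chain* $T$ describes what the target policy does. The *apparent chain* $Q$ describes what the logs suggest it does:

$$
T_h(s'\mid s)=\sum_{a,u}\pi_h(a\mid s)\,\nu_h(u\mid s)\,P_h(s'\mid s,u,a),
$$

$$
Q_h(s'\mid s)=\sum_{a,u}\pi_h(a\mid s)\,\frac{\nu_h(u\mid s)\,b_h(a\mid s,u)}{b_h(a\mid s)}\,P_h(s'\mid s,u,a).
$$

Both chains start at $s_1$ and collect the rewards $r_h(s)=\sum_a\pi_h(a\mid s)r_h(s,a)$. We denote their expected total rewards by $J_T=J$ and $J_Q$.

Neither chain can visit a pair $(h,s)$ that has probability zero in the logs. At every other pair, the log distribution determines $Q_h(\cdot\mid s)$. Hence twins have the same $J_Q$, and any uniform bound on $|J_T-J_Q|$ also bounds the minimax error.

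In fact, the logs are distributed exactly as those of an unconfounded decision process in which $\pi$ has value $J_Q$. With finite data, the statistical error of any standard estimator therefore simply adds to our upper bounds. Our lower bounds hold for every sample size.

Define
$$
\alpha=p+(1-p)/\Gamma,\qquad \beta=p+(1-p)\Gamma .
$$
The following consequence of (1) is standard (see [5, 11]). We prove it in Appendix A.

**Observation 2.1.** *Entrywise, $\alpha Q_h\le T_h\le\beta Q_h$. In particular,*
$$
|T_h-Q_h|\le\epsilon\min\{T_h,Q_h\}. \tag{2}
$$

We next define three distributions on $\{-1,0,1\}$. Let
$$
\mu^0(1)=\mu^0(-1)=\frac1{\Gamma+1},\qquad \mu^0(0)=\frac{\Gamma-1}{\Gamma+1}.
$$
Put $\rho(1)=\beta$ and $\rho(0)=\rho(-1)=\alpha$, and let $\mu^\pm(u)=\mu^0(u)\rho(\pm u)$. These are probability distributions because $\beta+\Gamma\alpha=\Gamma+1$. Our first lemma shows that confounding can conceal which of $\mu^+$ and $\mu^-$ drives a process.

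**Lemma 2.2.** *Fix a state set $\mathcal S$, an initial state, maps $F_h:\mathcal S\times\{-1,0,1\}\to\mathcal S$, and rewards $r_h:\mathcal S\to[0,1]$. There are twins with two actions whose true chains are $s_{h+1}=F_h(s_h,u_h)$, where the $u_h$ are independent with law $\mu^+$ in one twin and $\mu^-$ in the other. If $F_h$ and $r_h$ do not depend on $h$, the twins are stationary.*

**Proof.** The action $\mathsf{go}$ moves from $s$ to $F_h(s,u)$, and the action $\mathsf{idle}$ stays at $s$. The target policy always plays $\mathsf{go}$. In twin $\pm$, the confounder has law $\mu^\pm$ and
$$
b(\mathsf{go}\mid s,u)=p/\rho(\pm u).
$$
This number lies in $(0,1)$ since $\rho\ge\alpha>p$.

In both twins, the joint probability of $u$ and $\mathsf{go}$ is $p\mu^0(u)$. Thus $\mathsf{go}$ is logged with probability $p$, and given $\mathsf{go}$ the confounder has law $\mu^0$. The effect of $\mathsf{idle}$ does not depend on $u$. So the two log distributions agree.

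The odds against $\mathsf{go}$ given $u$ are $(\rho(\pm u)-p)/p$, which equals $\Gamma$ or $1/\Gamma$ times $(1-p)/p$. This proves (1) for $\mathsf{go}$, and taking reciprocals proves it for $\mathsf{idle}$. ∎

Conversely, every pair of twins can be driven by these two laws.

**Lemma 2.3.** *Let $Q,T,T'$ be distributions on a finite set with $\alpha Q\le T,T'\le\beta Q$. There are distributions $K_{-1},K_0,K_1$ such that $T=\sum_u\mu^+(u)K_u$ and $T'=\sum_u\mu^-(u)K_u$.*

**Proof.** Write $T=(\alpha+(\beta-\alpha)f)Q$ and $T'=(\alpha+(\beta-\alpha)g)Q$, where $f$ and $g$ take values in $[0,1]$. Since $T$ and $T'$ have total mass one,
$$
\mathbb E_Qf=\mathbb E_Qg=\frac{1-\alpha}{\beta-\alpha}=\frac1{\Gamma+1}.
$$
The measures $X=(f-g)_+Q$ and $Y=(g-f)_+Q$ therefore have the same mass $m\le1/(\Gamma+1)$. Define the nonnegative measure
$$
R=\big(\alpha(1-|f-g|)+(\beta-\alpha)\min\{f,g\}\big)Q .
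$$
Expanding gives
$$
T=\beta X+\alpha Y+R,\qquad T'=\alpha X+\beta Y+R .
$$
The mass of $R$ is $1-(\alpha+\beta)m\ge\mu^+(0)>0$. Let $K_0$ be $R$ normalized to mass one, and set
$$
K_1=(\Gamma+1)X+\big(1-(\Gamma+1)m\big)K_0,\qquad K_{-1}=(\Gamma+1)Y+\big(1-(\Gamma+1)m\big)K_0 .
$$
These are distributions, and $\sum_u\mu^+(u)K_u=\beta X+\alpha Y+cK_0$ for some number $c$. Comparing total masses gives $cK_0=R$, so the sum equals $T$. The calculation for $T'$ is symmetric. ∎

**Theorem 2.4.** *Let $W_t$ be the sum of $t$ independent draws from $\mu^+$. For all $H\ge1$, $\Gamma>1$ and $p\in(0,1)$,*
$$
\mathsf{Err}(H)=\frac12\sum_{t=0}^{H-1}\big(\Pr[W_t>0]-\Pr[W_t<0]\big).
$$
*The value is attained by stationary twins with two actions and $2H-1$ states.*

**Proof.** Take any twins. At each pair $(h,s)$ that occurs in the logs they share the row $Q_h(\cdot\mid s)$, so Lemma 2.3 applies to their true rows. Consider the process that reads a symbol $u$ at each step and draws the next state from the corresponding $K_u$. With independent symbols from $\mu^+$ it is the first true chain, and with symbols from $\mu^-$ it is the second.

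It follows that the two expected rewards at step $t+1$ differ by at most the total variation distance between $(\mu^+)^{\otimes t}$ and $(\mu^-)^{\otimes t}$. A sequence with sum $w$ has likelihood ratio $(\beta/\alpha)^w$. The distance is therefore attained by the event that the sum is positive, and it equals $\Pr[W_t>0]-\Pr[W_t<0]$. Summing over $t$ proves the upper bound.

For equality, apply Lemma 2.2 to the states $\{-(H-1),\dots,H-1\}$ with initial state $0$. Let $F(s,u)$ be $s+u$ truncated to this range, and let $r(s)=\mathbf 1[s>0]$. The expected rewards of the twins at step $t+1$ are $\Pr[W_t>0]$ and $\Pr[W_t<0]$. ∎

The order $\min\{H,\epsilon H^{3/2}\}$ follows from Theorems 3.3 and 4.2 below. The formula also describes the transition at $\epsilon\asymp H^{-1/2}$. A step of $W$ has mean $(1-p)\epsilon/\Gamma$, and its variance tends to 1 as $\epsilon\to0$. Fix $p$ and let $H\to\infty$ with $(1-p)\epsilon\sqrt H\to c$. The central limit theorem and bounded convergence give
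$$
\frac{\mathsf{Err}(H)}H\longrightarrow\int_0^1\Big(\Phi(c\sqrt x)-\frac12\Big)\,dx ,
$$
where $\Phi$ is the standard normal distribution function.

## 3 Lower Bounds

Throughout this section, $\epsilon\le1$ and $p\le1/2$. By Lemma 2.2, it suffices to build a process with few states that magnifies the difference between $\mu^+$ and $\mu^-$.

For real $\theta\ne0$, a *$\theta$-coin* is a random variable $\xi\in\{-1,0,1\}$ with
$$
\Pr[\xi\neq0]\ge\tfrac12\qquad\text{and}\qquad\Pr[\xi=1]=e^{2\theta}\Pr[\xi=-1].
$$
Its mean is $\Pr[\xi\ne0]\tanh\theta$. The mean thus has the sign of $\theta$ and absolute value at least $\frac12\tanh|\theta|$.

Our basic gadget is the gambler's ruin walk, a familiar tool in testing with finite memory [8]. For an integer $B\ge1$, the *$B$-walk* starts at $0$ and adds up its input symbols until it reaches $B$ or $-B$, where it stays. Its output $\mathsf{out}$ is $\pm1$ at $\pm B$ and $0$ elsewhere. The next two observations are proved in Appendix B.

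**Observation 3.1.** *There is $\theta_0\ge\epsilon/4$ such that $\mu^+$ is the law of a $\theta_0$-coin and $\mu^-$ is the law of a $(-\theta_0)$-coin.*

**Observation 3.2.** *Run the $B$-walk on i.i.d. $\theta$-coins. At every time, $\Pr[\mathsf{out}=1]=e^{2B\theta}\Pr[\mathsf{out}=-1]$. After $4B^2$ or more steps, the output is a $B\theta$-coin.*

A single walk handles the stationary case.

**Theorem 3.3.** *Let $S\ge3$, $H\ge8$ and $B=\min\{\lfloor(S-1)/2\rfloor,\lfloor\sqrt{H/8}\rfloor\}$. Then*
$$
\mathsf{Err}_{\rm st}(H,S)\ge\frac H8\tanh\frac{\epsilon B}4=\Omega\big(H\min\{1,\epsilon S,\epsilon\sqrt H\}\big).
$$

**Proof.** Apply Lemma 2.2 to the $B$-walk, which has $2B+1\le S$ states, with reward $(1+\mathsf{out})/2$. In twin $+$, the expected output is always nonnegative. It is at least $\frac12\tanh(B\theta_0)$ at each of the last $H-4B^2\ge H/2$ steps. Hence
$$
\sum_h\mathbb E[\mathsf{out}(s_h)]\ge\frac H4\tanh(B\theta_0).
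$$
In twin $-$, the sum is at most the negative of this bound. The two values thus differ by at least $\frac H4\tanh(B\theta_0)$. Finally, $B\ge\min\{S,\sqrt H\}/6$. ∎

For the time-varying case, we define a *program* of length $n$ and width $w$. It has layers $\mathcal S_0,\dots,\mathcal S_n$ of at most $w$ states each, a start state in $\mathcal S_0$, transition maps $\mathcal S_{t-1}\times\{-1,0,1\}\to\mathcal S_t$, and an output map $\mathsf{out}:\mathcal S_n\to\{-1,0,1\}$. The program has *gain* $L$ if, for every $\theta\neq0$, its output on i.i.d. $\theta$-coins is an $L\theta$-coin. By Observation 3.2, the $B$-walk gives a program of length $4B^2$, width $2B+1$ and gain $B$.

**Lemma 3.4.** *Suppose that a program $\Pi$ has length $n$, width $w$ and gain $L$. For every integer $B\ge1$, there is a program of length at most $8B^3n$, width $w+4B$ and gain $BL$.*

**Proof.** We simulate $4B^2$ steps of the $B$-walk, obtaining each increment from a run of $\Pi$. Each step of the walk occupies one *round*. A round has $2B-1$ *slots* of $n$ steps, one for each position $x$ with $|x|<B$, in a fixed order.

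Between slots, the state is either $(x,\mathsf{waiting})$ with $|x|<B$ or $(x,\mathsf{done})$ with $|x|\le B$. There are $4B$ such states. The start state is $(0,\mathsf{waiting})$.

In the slot of $x$, the state $(x,\mathsf{waiting})$ is treated as the start state of $\Pi$, and the program runs $\Pi$ on the symbols of that slot. During the run it stores only the state of $\Pi$. The last transition of the slot leads to $(x+\xi,\mathsf{done})$, where $\xi$ is the output of $\Pi$. This transition is well defined because the time determines $x$. All other waiting and done states are unchanged during the slot.

At the end of a round, each $(x,\mathsf{done})$ with $|x|<B$ is renamed $(x,\mathsf{waiting})$. The renaming is composed with the last transition and takes no extra step. The final output is that of the $B$-walk at the final position.

Each layer has at most $w+4B$ states, and the length is $4B^2(2B-1)n\le8B^3n$. Until the walk is absorbed, each round runs $\Pi$ exactly once, in a slot determined by the earlier rounds. On i.i.d. $\theta$-coins the position therefore evolves as a $B$-walk with i.i.d. $L\theta$-coin increments. Observation 3.2 shows that the gain is $BL$. ∎

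Applying the lemma $D$ times gives the main lower bound.

**Theorem 3.5.** *Let $D\ge1$ be an integer, and suppose that $8DH^{1/(3D)}\le S\le\sqrt H$. Then*
$$
\mathsf{Err}(H,S)\ge\frac H8\tanh\frac{\epsilon\,(SH)^{1/3}}{64\cdot4^D}.
$$

**Proof.** Let $y=(H/S^2)^{1/(3D)}\ge1$. We construct a program of width at most $S$, length $n\le H/16$, and gain
$$
L\ge\frac S{16}\Big(\frac y4\Big)^D=\frac{(SH)^{1/3}}{16\cdot4^D}.
$$
Start with the $\lfloor S/8\rfloor$-walk. Since $S\ge8$, it has width at most $S/2$, length at most $S^2/16$, and gain at least $S/16$. If $y<2$, this program already suffices.

Otherwise apply Lemma 3.4 a total of $D$ times with $B=\lfloor y/2\rfloor\ge y/4$. The gain is as required. The width is at most $S/2+2Dy\le S$, and the length is at most $(S^2/16)\,y^{3D}=H/16$.

Now identify each layer with a subset of $\{1,\dots,S\}$ and apply Lemma 2.2. The first $n$ transitions follow the program, and later transitions leave the state fixed. The reward is $0$ at steps $1,\dots,n$ and $(1+\mathsf{out})/2$ at the remaining $H-n\ge H/2$ steps.

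The expected outputs at these steps sum to at least $\frac H4\tanh(L\theta_0)$ in twin $+$, and to at most its negative in twin $-$. The values therefore differ by at least $\frac H4\tanh(L\theta_0)$. The claim follows from $\theta_0\ge\epsilon/4$. ∎

**Corollary 3.6.** *Let $S\ge3$ and $H\ge8$.*

*(i) For fixed $\gamma>0$ and $S\ge H^\gamma$, we have $\mathsf{Err}(H,S)=\Omega_\gamma\big(H\min\{1,\epsilon(SH)^{1/3},\epsilon\sqrt H\}\big)$.*

*(ii) If $S=k\log_2H\le\sqrt H$ with $k\ge16$, then $\mathsf{Err}(H,S)=\Omega\big(H\min\{1,\epsilon(SH)^{1/3}H^{-4/\log_2k}\}\big)$.*

**Proof.** For (i), Theorem 3.3 suffices if $S>\sqrt H$ or if $H$ is bounded in terms of $\gamma$. Otherwise apply Theorem 3.5 with $D=\lceil1/\gamma\rceil$, using $8DH^{\gamma/3}\le H^\gamma$ for large $H$.

For (ii), take $D=\lceil\log_2H/\log_2k\rceil\le2\log_2H/\log_2k$. Then $8DH^{1/(3D)}\le4k^{1/3}\log_2H\le S$ and $4^D\le H^{4/\log_2k}$. ∎

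## 4 Improved Upper Bounds

We say that two chains $T$ and $Q$ are *$\epsilon$-close* if they have the same $S$ states, initial state and rewards in $[0,1]$, and satisfy (2). The relation is symmetric. In this section we bound $|J_T-J_Q|$ for such chains, for any $\epsilon>0$. By Observation 2.1, the bounds apply to the minimax error.

### 4.1 Time-Varying Instances

Fix a Markov chain $s_1,\dots,s_{n+1}$ on $S$ states and a function $f$ from states to $[0,1]$. Let $v_t(s)$ be the expectation of $f(s_{n+1})$ when the chain is started from $s$ at time $t$. Then $M_t=v_t(s_t)$ is a martingale with values in $[0,1]$.

**Lemma 4.1.** $\displaystyle\sum_{t=1}^n\mathbb E|M_{t+1}-M_t|\le\tfrac12\min\{\sqrt n,(Sn)^{1/3}\}$.

**Proof.** Let $m_{t,s}=\Pr[s_t=s]$ and $d_{t,s}=\mathbb E[\,|M_{t+1}-M_t|\mid s_t=s]$, with $d_{t,s}=0$ when $m_{t,s}=0$. We must bound $\sum m_{t,s}d_{t,s}$, a sum of $Sn$ terms.

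The potential $\mathbb E[M_t-M_t^2]$ lies in $[0,1/4]$. At step $t$ it decreases by $\mathbb E(M_{t+1}-M_t)^2\ge\sum_sm_{t,s}d_{t,s}^2$. Hence
$$
\sum_{t,s}m_{t,s}d_{t,s}^2\le\tfrac14. \tag{3}
$$
Since $\sum_{t,s}m_{t,s}=n$, the Cauchy–Schwarz inequality gives the bound $\sqrt n/2$.

Next take an independent copy $(s'_t,M'_t)$ of the process, and let $G_t=\mathbb E|M_t-M'_t|$. Then
$$
G_t=2\int_0^1\Pr[M_t\le x]\Pr[M_t>x]\,dx\le\tfrac12 .
$$
Condition on $(s_t,s'_t)$. By Jensen's inequality, the conditional expectation of $|M_{t+1}-M'_{t+1}|$ is at least $|M_t-M'_t|$.

When $s_t=s'_t=s$, we can say more. In this case $|M_t-M'_t|=0$, while $M'_{t+1}$ is conditionally independent of $M_{t+1}$ and has mean $v_t(s)$. Applying Jensen's inequality to $M'_{t+1}$ alone shows that the conditional expectation is at least $d_{t,s}$. This case has probability $m_{t,s}^2$. Therefore $G_{t+1}-G_t\ge\sum_sm_{t,s}^2d_{t,s}$, and
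$$
\sum_{t,s}m_{t,s}^2d_{t,s}\le\tfrac12. \tag{4}
$$
Hölder's inequality with (3) and (4) now gives
$$
\sum_{t,s}m_{t,s}d_{t,s}=\sum_{t,s}(m_{t,s}d_{t,s}^2)^{1/3}(m_{t,s}^2d_{t,s})^{1/3}\le\Big(\frac14\cdot\frac12\cdot Sn\Big)^{1/3}.\qquad∎
$$

**Theorem 4.2.** *If $T$ and $Q$ are $\epsilon$-close, then*
$$
|J_T-J_Q|\le\epsilon\min\Big\{\tfrac13H^{3/2},\ \tfrac38S^{1/3}H^{4/3}\Big\}.
$$
*The same bound holds for $\mathsf{Err}(H,S)$.*

**Proof.** Let $T^\lambda=(1-\lambda)Q+\lambda T$. For $\lambda\in[0,1]$, inequality (2) gives $|T_t-Q_t|\le\epsilon T_t^\lambda$.

Fix $n<H$ and let $\varphi(\lambda)$ be the expectation of $r_{n+1}(s_{n+1})$ under $T^\lambda$. This is a polynomial in $\lambda$. Define $m_{t,s}$, $v_t$ and $M_t$ for the chain $T^\lambda$ and the function $f=r_{n+1}$. The product rule gives
$$
\varphi'(\lambda)=\sum_{t=1}^n\sum_sm_{t,s}\sum_{s'}(T_t-Q_t)(s'\mid s)\,\big(v_{t+1}(s')-v_t(s)\big).
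$$
Here we may subtract $v_t(s)$ because every row of $T_t-Q_t$ sums to zero. Thus
$$
|\varphi'(\lambda)|\le\epsilon\sum_{t=1}^n\mathbb E|M_{t+1}-M_t|\le\frac\epsilon2\min\{\sqrt n,(Sn)^{1/3}\}.
$$
Integrate over $\lambda\in[0,1]$ and sum over $n$, using $\sum_{n<H}\sqrt n\le\frac23H^{3/2}$ and $\sum_{n<H}n^{1/3}\le\frac34H^{4/3}$. ∎

The theorem also covers pessimistic estimators. Any estimate that is the value of a chain between $\alpha Q$ and $\beta Q$ lies within twice this bound of $J$.

### 4.2 Stationary Instances

Let $V_h$ be the value function of $T$, so that $V_{H+1}=0$ and $V_h=r_h+T_hV_{h+1}$. The only consequence of stationarity that we use is that $V_h$ changes slowly with $h$.

**Lemma 4.3.** *Suppose that $T$ and $Q$ are $\epsilon$-close and that $0\le V_h(s)-V_{h+1}(s)\le1$ for all $h$ and $s$. Then $|J_T-J_Q|\le2\epsilon SH$.*

**Proof.** We may assume $\epsilon S\le1/2$, since otherwise the bound exceeds $H$. Let $s_1,\dots,s_{H+1}$ follow $Q$, and define
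$$
\delta_h(s)=\sum_{s'}T_h(s'\mid s)\,|V_{h+1}(s')-V_{h+1}(s)|,\qquad \Lambda=\sum_{h=1}^H\mathbb E\,\delta_h(s_h).
$$
For any 1-Lipschitz function $\psi$, subtracting the constant $\psi(V_{h+1}(s))$ and applying (2) gives
$$
\Big|\sum_{s'}(Q_h-T_h)(s'\mid s)\,\psi(V_{h+1}(s'))\Big|\le\epsilon\,\delta_h(s). \tag{5}
$$
Telescoping $\mathbb E V_h(s_h)$ shows that $J_Q-J_T=\sum_h\mathbb E\big[((Q_h-T_h)V_{h+1})(s_h)\big]$. By (5), $|J_T-J_Q|\le\epsilon\Lambda$. It remains to prove that $\Lambda\le2SH$.

Fix a state $z$ and let $X_h=V_h(s_h)-V_h(z)$. Condition on $s_h=s$, and first suppose that the next state is drawn from $T_h$. The mean of $X_{h+1}$ is then
$$
X_h+\big(V_h(z)-V_{h+1}(z)\big)-r_h(s),
$$
which is within 1 of $X_h$. So the mean of $|X_{h+1}|$ is at least $|X_h|-1$. If $s=z$, then $X_h=0$ and the mean of $|X_{h+1}|$ is exactly $\delta_h(z)$.

By (5) with $\psi(x)=|x-V_{h+1}(z)|$, drawing the next state from $Q_h$ instead changes the mean of $|X_{h+1}|$ by at most $\epsilon\delta_h(s)$. Hence
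$$
\mathbb E|X_{h+1}|-\mathbb E|X_h|\ge\Pr[s_h=z]\,\delta_h(z)-1-\epsilon\,\mathbb E\,\delta_h(s_h).
$$
Summing over $h$ and using $X_{H+1}=0$, we obtain
$$
\sum_h\Pr[s_h=z]\,\delta_h(z)\le H+\epsilon\Lambda .
$$
Summing over $z$ gives $\Lambda\le SH+\epsilon S\Lambda\le SH+\Lambda/2$. ∎

**Theorem 4.4.** *On stationary instances, $|J_T-J_Q|\le2\epsilon SH$. Consequently, for $\epsilon\le1$, $p\le1/2$, $S\ge3$ and $H\ge8$,*
$$
\mathsf{Err}_{\rm st}(H,S)=\Theta\big(H\min\{1,\epsilon S,\epsilon\sqrt H\}\big).
$$

**Proof.** For a stationary chain, $V_h(s)-V_{h+1}(s)$ is the expected reward $H-h$ transitions after starting from $s$. It lies in $[0,1]$, so Lemma 4.3 applies. The second claim follows by adding Theorems 3.3 and 4.2 and the trivial bound $H$. ∎

The proof does not require $Q$ to be stationary. The bound therefore holds even if the logging policy changes with time.

### 4.3 Very Few States

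Corollary 3.6 needs at least logarithmically many states. We show that this is nearly necessary, using the following theorem.

**Theorem** (Chattopadhyay, Hatami, Reingold and Tal [7], first Fourier level). *There is an absolute constant $C$ such that the following holds for $n\ge2$. If $g:\{-1,1\}^n\to\{0,1\}$ is computed by an ordered read-once branching program of width $w$, then $\sum_{t=1}^n|\mathbb E[g(x)x_t]|\le(C\log n)^w$, where $x$ is uniform.*

**Theorem 4.5.** *If $T$ and $Q$ are $\epsilon$-close and $H\ge2$, then $|J_T-J_Q|\le\epsilon H(C\log H)^S$.*

**Proof.** Fix $n<H$ and $\lambda\in[0,1]$, and define $\varphi$ as in the proof of Theorem 4.2. By (2), both matrices $T^\lambda_t\pm(T_t-Q_t)/\epsilon$ are stochastic. For $x\in\{-1,1\}^H$, let $g(x)$ be the expectation of $r_{n+1}(s_{n+1})$ when step $t$ uses the matrix with sign $x_t$.

The function $g$ is an average of Boolean functions computed by ordered read-once branching programs of width $S$. To see this, independently draw in advance a next state for every time, state and sign. Also declare each final state $s$ accepting with probability $r_{n+1}(s)$.

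If the bits $x_t$ are independent with mean $y$, then $\mathbb E\,g(x)=\varphi(\lambda+y/\epsilon)$. Differentiating at $y=0$ gives
$$
|\varphi'(\lambda)|=\epsilon\,\Big|\sum_t\mathbb E[g(x)x_t]\Big|\le\epsilon(C\log H)^S,
$$
where $x$ is now uniform. Integrate over $\lambda$ and sum over $n$. ∎

For $S=o(\log H/\log\log H)$ the bound is $\epsilon H^{1+o(1)}$. Together with Theorem 3.3, this gives the last row of Table 1.

## 5 Learning a Policy

We now ask a learner, given the log distribution, to choose a policy. We assume $b_h(a\mid s)\ge p$ for every action. The learner's *regret* is its loss in value relative to the best policy that does not observe the confounders.

The *true decision process* has transitions $\sum_u\nu_h(u\mid s)P_h(\cdot\mid s,u,a)$. The *apparent decision process* instead uses the conditional law of $u$ given $(s,a)$ under the logging policy. Let $\pi^*$ and $\hat\pi$ be their respective optimal policies, computed by backward induction. The logs suffice to compute $\hat\pi$ at every reachable pair $(h,s)$.

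**Theorem 5.1.** *The regret of $\hat\pi$ is at most twice the bound of Theorem 4.2, and at most twice that of Theorem 4.5. On stationary instances it is at most $4\epsilon SH$.*

*Conversely, under the hypotheses of Theorem 3.3 or Theorem 3.5, every learner has expected regret at least the bound of that theorem on some instance with horizon $H+1$ and at most $2S+2$ states. In the case of Theorem 3.3, the instance is stationary.*

**Proof.** Since $\hat\pi$ is optimal in the apparent process,
$$
J_T(\pi^*)-J_T(\hat\pi)\le\big(J_T(\pi^*)-J_Q(\pi^*)\big)+\big(J_Q(\hat\pi)-J_T(\hat\pi)\big).
$$
Each bracket compares two $\epsilon$-close chains, so Theorems 4.2 and 4.5 apply.

In a stationary decision process, the optimal values satisfy $0\le V_h-V_{h+1}\le1$. This is clear for $h=H$, and it propagates backward because the Bellman operator is monotone and commutes with adding a constant. We may therefore apply Lemma 4.3 to the first bracket with the true optimal values, and to the second with the apparent optimal values.

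For the lower bounds, we modify the twins of Section 3 in three ways.

1. We add an initial state with zero reward. There the two actions are logged with probability $1/2$ each, regardless of the confounder. The action selects a sign $\sigma$, which is stored in the state.
2. We replace each reward $(1+\mathsf{out})/2$ by $(1+\sigma\,\mathsf{out})/2$.
3. After the first step, $\mathsf{idle}$ leads to an absorbing state with zero reward.

The instances are still twins, because the effect of $\mathsf{idle}$ does not depend on the confounder. Once $\sigma$ is chosen, always playing $\mathsf{go}$ is optimal, since $\mathsf{idle}$ only forfeits nonnegative rewards.

The optimal values for $\sigma=1$ and $\sigma=-1$ thus differ by the sum of the expected outputs over the rewarded steps. We showed that this sum is at least $\frac H4\tanh(L\theta_0)$ in twin $+$ and at most its negative in twin $-$, where $L=B$ in the case of Theorem 3.3. The learner's choice of $\sigma$ has the same distribution in both twins. In one of them it is wrong with probability at least $1/2$, and there the expected regret is at least $\frac H8\tanh(L\theta_0)$. ∎

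## A Omitted Proofs of Section 2

**Proof of Observation 2.1.** Fix $h$, $s$, $u$ and an action $a$ with $\pi_h(a\mid s)>0$. Write $b=b_h(a\mid s)$ and $b_u=b_h(a\mid s,u)$. The $(a,u)$ term in the definition of $T_h$ is $b/b_u$ times the corresponding term of $Q_h$.

By (1), we have $(1-b_u)/b_u=\kappa(1-b)/b$ for some $\kappa\in[1/\Gamma,\Gamma]$. Therefore
$$
b/b_u=b+(1-b)\kappa .
$$
Since $b\ge p$, this lies in $[\alpha,\beta]$. Summing over $a$ and $u$ proves the first claim.

Since $1/\Gamma\le\alpha$ and $\beta\le\Gamma$, the larger of two corresponding entries of $T_h$ and $Q_h$ is at most $\Gamma$ times the smaller. This is (2). ∎

## B Omitted Proofs of Section 3

**Proof of Observation 3.1.** Since $\Gamma\le2$, we have $\mu^\pm(0)=\alpha(\Gamma-1)/(\Gamma+1)\le1/3$. The ratio $\mu^+(1)/\mu^+(-1)$ equals $\beta/\alpha$, so we take $\theta_0=\frac12\ln(\beta/\alpha)$. Using $\alpha+\beta\le\Gamma+1$ and $p\le1/2$,
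$$
\theta_0\ge\tanh\theta_0=\frac{\beta-\alpha}{\beta+\alpha}\ge\frac{\beta-\alpha}{\Gamma+1}=\frac{(1-p)\epsilon}\Gamma\ge\frac\epsilon4 .\qquad∎
$$

**Proof of Observation 3.2.** By symmetry we may assume $\theta>0$. Negating every symbol maps the input sequences of length $j$ that are absorbed at $B$ exactly at time $j$ bijectively onto those absorbed at $-B$ at that time. Each sequence of the first kind has $B$ more symbols equal to $1$ than to $-1$, so it is $e^{2B\theta}$ times as likely as its negation. Summing over $j$ up to the current time proves the first claim.

Let $\tau$ be the absorption time. It has finite mean, because from any position there is a fixed positive probability of absorption within $2B$ steps. By the ratio just proved, the expected position at absorption is $B\tanh(B\theta)$. Each increment has mean at least $\frac12\tanh\theta$. Wald's identity and the concavity of $\tanh$ on $[0,\infty)$ give
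$$
\mathbb E\,\tau\le\frac{2B\tanh(B\theta)}{\tanh\theta}\le2B^2 .
$$
By Markov's inequality, the output is nonzero with probability at least $1/2$ after $4B^2$ or more steps. ∎
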